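\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\mA{\mathcal{A}}
\def\mU{\mathcal{U}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bt{\mathbf{t}}
\def\be{\mathbf{e}}
\def\bE{\mathbf{E}}
\def\bL{\mathbf{L}}
\def\eps{\varepsilon}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniqueness, Full Stability and Continuum Limit of Nash Equilibria in Semilinear Elliptic Games with Many Local Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study box-constrained tracking games governed by a monotone semilinear elliptic equation in two or three dimensions, in which each player acts and observes inside a ball of radius $h$ away from the boundary. The number of players is arbitrary, their regions may overlap, and their targets may conflict. We associate with the game a function $w$, its feedback gain. Given any bound on the data, we prove that there is exactly one variational Nash equilibrium if $h$ and $h^2\|w\|_\infty$ are small. It is a Nash equilibrium in the classical sense, and its state is Lipschitz continuous in the parameters, uniformly in the number of players. Neither convexity nor a second-order condition is assumed. The exponent $2$ is optimal in this class of games, and uniqueness fails in dimension one. Under a stronger condition, which still admits every fixed value of $\|w\|_\infty$ as $h\to0$, the equilibrium is globally fully stable in a weighted $L^2$ space. Without any condition on $w$, the equilibrium states are uniformly close, for small $h$, to the solution of a single local monotone equation. For the Laplacian and a partition into cubes we identify the limit $h\to0$. Depending on the control cost, it is the uncontrolled equation, an equation with an additional absorption term, or a two-phase obstacle problem.

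\section{Introduction}

When several agents steer one diffusion process toward different goals, their decisions form a Nash game constrained by a partial differential equation. If the equation is nonlinear, the problems of the players are in general nonconvex. Qui and Wachsmuth \cite{QW} proved that semilinear elliptic games of this kind have \emph{variational} Nash equilibria, that is, solutions of the coupled first-order conditions. For box constraints they characterized the full stability of such a point by the positive definiteness of a quadratic form, and showed that a fully stable point is a local Nash equilibrium. Their results do not say when an equilibrium in the classical sense exists, when it is unique, or when the quadratic form is in fact positive. Some structure is needed here, since even a single player can have several global minimizers \cite{CH,Pig}.

In this paper we answer the questions of existence, uniqueness and stability for games with \emph{local players}, and we determine what becomes of the equilibria as the players get small and numerous. Throughout, the dimension is $N\in\{2,3\}$, the costs are of tracking type, and the controls obey box constraints. The targets, the source term and the total control are bounded by an arbitrary constant $M$. Each player acts and observes in a ball of radius $h$ that keeps a fixed distance from the boundary. The decisive quantity is the \emph{feedback gain}
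$$w=\sum_{k=1}^m\frac{B_k^2\,\psi_k}{\zeta_k},$$
where $B_k$ is the control coefficient of the $k$-th player, $\zeta_k$ is the control cost, and $\psi_k$ is the Green potential of the observation weight. An argument that estimates the interaction of the players by its size gives uniqueness only for small $\|w\|_\infty$. We show that, for small $h$, it suffices that $h^2\|w\|_\infty$ be small. The game then has exactly one variational equilibrium, which is classical and globally Lipschitz stable (Theorem~\ref{ThmUniq}). Examples show that the exponent $2$ cannot be increased and that $N=1$ must be excluded.

Next, with no condition on $w$, every equilibrium state is uniformly close to the solution of one scalar equation with a local monotone nonlinearity, and all limits as $h\to0$ are of this type (Theorems~\ref{ThmLoc} and~\ref{ThmComp}). As an illustration, let $N=3$ and let the operator be the Laplacian. Divide an interior region into cubes of side $h$, and let each cube belong to one player with control cost $\nu$, all players having the same continuous target $y_d$. For small $h$ the equilibrium is unique as soon as $\nu\ge Ch^4$. If $\nu\gg h^2$, nobody acts in the limit. If $\nu\sim h^2$, the limit equation acquires an absorption term. If $\nu\ll h^2$, the limit is a two-phase obstacle problem. For $\nu\to0$ and a reachable target with nonzero control, the total equilibrium cost tends to the cooperative optimum only in the last regime.

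For linear equations, games with a common observation region have a unique equilibrium and can be reduced to one convex problem; see \cite{BK,HS,Ram}. For different observation regions, the closest result we know is that of Karl and P\"orner \cite{KP}, who prove uniqueness for a linear equation when the control cost dominates the non-monotone part of the interaction. Semilinear games with two players are treated in \cite{FM}, and harvesting games in certain asymptotic regimes in \cite{MR}. Limits of games with many players are usually described by nonatomic equilibria, in which the influence of a player on the aggregate is neglected; see \cite{MMP}. In our games this self-influence is the only incentive to act, and it determines the limit. The resulting term resembles the one that Cioranescu and Murat \cite{CM} found in perforated domains, although no holes are present. For the two-phase obstacle problem we refer to \cite{Wei}.

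Full stability was introduced for local minimizers in \cite{LPR} and extended to variational systems by Mordukhovich and Nghia \cite{MN}, who related it to strong monotonicity. The criterion of \cite{QW} is based on this extension. It cannot yield our results, because its quadratic form may be indefinite even for cubes with $\nu\sim h^2$ (Example~\ref{ExUnw}). We show that full stability is recovered, globally, once the inner product is weighted by $\zeta_k/\psi_k$, provided that $\|w\|_\infty$ grows slowly enough as $h\to0$ (Theorem~\ref{ThmFull}). This is a pointwise version of the weighting of players used by Rosen \cite{Ros}.

All these results come from one mechanism. Points have zero capacity for $N\ge2$. Hence, on the region of a small player, the adjoint state is close to $\psi_k$ times the local tracking error, whatever the nonlinearity does elsewhere. The reaction of the players therefore has a sign, and the maximum principle can be used in place of a contraction estimate.

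Section~2 describes the game and collects the facts we need from control theory and elliptic theory. In Section~3 we analyze the adjoint states and obtain classical equilibria. Section~4 contains the uniqueness and stability theorems and the examples on their sharpness. Section~5 deals with the continuum limit. We close with some remarks on what remains open.

\section{Preliminaries}

\subsection{Games with local players}

Let $\Omega\subset\R^N$ be a domain with boundary $\Gamma$, let $\B_r(x)$ be the open ball with center $x$ and radius $r$, and let $D_k=\B_h(x_k)\subset\Omega$ for $k=1,\ldots,m$. Functions on $D_k$ are extended by zero, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Put $\bL=\prod_{k=1}^mL^2(D_k)$. The $k$-th player solves the problem
\begin{equation}\label{Prob}
\begin{cases}
\mbox{Minimize}\quad J_k(\bu)=\displaystyle\frac12\int_{D_k}\rho_k(y-y^d_k)^2dx+\frac12\int_{D_k}\zeta_ku_k^2\,dx-\int_{D_k}u_k^*u_k\,dx\\[3mm]
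\mbox{subject to}\quad u_k\in\mU^k_{ad}=\{v\in L^2(D_k)\mid\alpha_k\le v\le\beta_k\ \mbox{a.e.}\},
\end{cases}
\end{equation}
where $\bu=(u_1,\ldots,u_m)$ and the state $y$ is the weak solution of
\begin{equation}\label{State}
\mA y+f(x,y)=\sum_{i=1}^mB_iu_i+e_Y\ \mbox{ in }\Omega,\qquad y=0\ \mbox{ on }\Gamma,
\end{equation}
with $\mA y=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. As in \cite{QW}, we distinguish the tilt parameter $\bu^*=(u_1^*,\ldots,u_m^*)\in\bL$ from the basic parameter $\be=\big(e_Y,(y_k^d,\alpha_k,\beta_k)_{k=1}^m\big)$. We write $\mU_{ad}(\be)=\prod_k\mU^k_{ad}$, and $u_{-k}$ for the controls of the players other than $k$.

\begin{Definition}
A point $\bu\in\mU_{ad}(\be)$ is a \emph{classical Nash equilibrium} if $J_k(\bu)\le J_k(v,u_{-k})$ for all $v\in\mU^k_{ad}$ and all $k$. It is a \emph{variational Nash equilibrium} if
$$0\in\nabla_{u_k}J_k(\bu)+N(u_k;\mU^k_{ad}),\quad k=1,\ldots,m,$$
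where $N(\cdot\,;\mU^k_{ad})$ is the normal cone of convex analysis.
\end{Definition}

Every classical equilibrium is variational. The following game is our model case.

\begin{Example}\label{ExCube}
Let $\mA=-\Delta$, let $\omega\ne\emptyset$ be open with $\bar\omega\subset\Omega$, and let $Q=[0,1)^N$. Let $\Omega_1,\ldots,\Omega_m$ be the cubes $h(i+Q)$, $i\in\mathbb Z^N$, that are contained in $\omega$. Denote their centers by $x_k$ and their union by $\omega_h$. Take
$$B_k=\rho_k=\chi_{\Omega_k},\quad\zeta_k=\nu>0,\quad y_k^d=y_d\in C(\bar\Omega),\quad\bu^*=0,\quad e_Y=0,$$
and constant bounds $\alpha_k=\alpha<0<\beta=\beta_k$. Thus each player acts on one cube and cares only about the state there.
\end{Example}

\subsection{Assumptions and auxiliary results}

We fix constants $r_0>0$ and $M>0$ and make the following assumptions.

\smallskip
\textbf{(A1)} $N\in\{2,3\}$, $\Omega$ is a bounded Lipschitz domain, $a_{ij}\in L^\infty(\Omega)$, and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\lambda|\xi|^2$ for some $\lambda>0$, all $\xi\in\R^N$ and a.a.\ $x$.

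\smallskip
\textbf{(A2)} $f$ is a Carath\'eodory function of class $C^2$ in $y$ with $f(\cdot,0)\in L^2(\Omega)$ and $f_y\ge0$. For $y$ in bounded sets and uniformly in $x$, the derivatives $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz continuous in $y$.

\smallskip
\textbf{(A3)} $0<h\le\min\{r_0,1\}/4$. For every $k$ we have $\dist(x_k,\Gamma)\ge r_0$ and $B_k,\rho_k,\zeta_k\in L^\infty(D_k)$, with $\rho_k\ge0$, $\rho_k\ne0$ and $\operatorname{ess\,inf}\zeta_k>0$.

\smallskip
\textbf{(A4)} $\be$ belongs to the set $\bE$ of parameters with $\alpha_k,\beta_k\in L^\infty(D_k)$, $\alpha_k\le\beta_k$, and
$$\|e_Y\|_2\le M,\qquad\max_k\|y_k^d\|_\infty\le M,\qquad\sum_{k=1}^m|B_k|\max\{|\alpha_k|,|\beta_k|\}\le M\ \mbox{ a.e.}$$

The balls $D_k$ need not be disjoint, and $M$ need not be small. Unless stated otherwise, \emph{all constants $C$, $C_i$, $h_0$, $\kappa_i$, $\gamma$ depend only on $\Omega$, $\mA$, $f$, $r_0$ and $M$}. In particular, they do not depend on $m$, $h$, $x_k$, $B_k$, $\rho_k$, $\zeta_k$, $\bu^*$ or $\be$.

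For $0\le c\in L^\infty(\Omega)$, let $S_c$ and $S_c^*$ be the solution operators of $\mA+c$ and $\mA^*+c$ with homogeneous Dirichlet conditions. The next theorem is standard; see \cite{CRT}, \cite[Chapter~4]{Tr} and \cite[Section~2.2]{QW}.

\begin{Theorem}\label{ThmStd}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold. For each $v\in L^2(\Omega)$, the equation $\mA y+f(x,y)=v$ has a unique solution $G(v)\in H_0^1(\Omega)\cap C(\bar\Omega)$. The map $G$ is of class $C^2$ and takes weakly convergent sequences to strongly convergent ones. If $y$ is the state of $\bu$, $c=f_y(\cdot,y)$, and
\begin{equation}\label{Adj}
\varphi_k=S_c^*\big(\rho_k(y-y_k^d)\big),
\end{equation}
then $\nabla_{u_k}J_k(\bu)=\zeta_ku_k+B_k\varphi_k-u_k^*$, and with $z=S_c(B_kv)$,
\begin{equation}\label{Hess}
\nabla^2_{u_ku_k}J_k(\bu)(v,v)=\int_\Omega\big(\rho_k-\varphi_kf_{yy}(x,y)\big)z^2dx+\int_{D_k}\zeta_kv^2dx.
\end{equation}
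\end{Theorem}

Let $\Pi_k$ be the pointwise projection onto $[\alpha_k(x),\beta_k(x)]$. Then $\bu$ is a variational equilibrium if and only if
\begin{equation}\label{Proj}
u_k=\Pi_k\Big(\frac{u_k^*-B_k\varphi_k}{\zeta_k}\Big)\ \mbox{ a.e.\ in }D_k,\quad k=1,\ldots,m.
\end{equation}

\begin{Definition}
The \emph{self-influence} of the $k$-th player and the \emph{feedback gain} of the game are
$$\psi_k=S_0^*\rho_k\qquad\mbox{and}\qquad w=\sum_{k=1}^m\frac{B_k^2\psi_k}{\zeta_k},$$
where the $k$-th summand is zero outside $D_k$.
\end{Definition}

The gain depends neither on $f$ nor on the parameters. We also put
$$\eps_h=h\ \mbox{ if }N=3,\qquad\eps_h=1/|\log h|\ \mbox{ if }N=2.$$
By \textbf{(A3)} we have $\eps_h\le1$, and the capacity of $\B_{2h}$ relative to $\B_{r_0}$ is at most $C\eps_h$.

\subsection{Material from elliptic theory}

We use three facts from \cite[Chapter~8]{GT}. They hold for both $\mA$ and $\mA^*$.

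\smallskip
\textbf{(E1)} $S_c$ maps $L^2(\Omega)$ into $H_0^1(\Omega)\cap C(\bar\Omega)$, preserves nonnegativity, and satisfies $|S_cv|\le S_0|v|$. For $N/2<p\le2$ we have $\|S_cv\|_\infty\le C_p\|v\|_p$ and, by duality, $\|S_cv\|_{p/(p-1)}\le C_p\|v\|_1$. The constant $C_p$ is independent of $c$.

\smallskip
\textbf{(E2)} (De Giorgi--Nash estimate.) There is $\gamma\in(0,1)$ such that, if $\B_R=\B_R(x)\subset\Omega$, $0<r\le R/2$, $z\in H^1(\Omega)\cap C(\bar\Omega)$ and $\mA z\in L^2(\B_R)$, then
$$\osc_{\B_r}z\le C(r/R)^\gamma\big(\|z\|_\infty+R^{2-N/2}\|\mA z\|_{L^2(\B_R)}\big).$$

\textbf{(E3)} (Harnack inequality.) If $\psi\ge0$ solves $\mA\psi=0$ in an annulus $\B_{3r}\setminus\bar\B_r\subset\Omega$, then $\max_{\partial\B_{2r}}\psi\le C\min_{\partial\B_{2r}}\psi$, with $C$ independent of $r$. This uses that the annulus is connected, that is, $N\ge2$.

\smallskip
The difference of $y=G(v)$ and $y'=G(v')$ satisfies
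\begin{equation}\label{Diff}
\mA(y-y')+\bar c\,(y-y')=v-v',\qquad\bar c=\int_0^1f_y\big(\cdot,y'+s(y-y')\big)ds\ge0.
\end{equation}
Taking $y'=0$ and using \textbf{(A4)}, \textbf{(E1)}, and \textbf{(E2)} with $R=r_0$, we see that the state of every admissible control satisfies
\begin{equation}\label{StBd}
\|y\|_\infty+\|\mA y\|_2\le C,\qquad\osc_{D_k}y\le Ch^\gamma.
\end{equation}
In particular, $0\le\bar c\le C$ for any two such states. We need the maximum principle in the following form.

\begin{Lemma}\label{LemMax}
Let $z\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $\mA z+cz+q=v$, where $0\le c\in L^\infty(\Omega)$ and $q,v\in L^2(\Omega)$. Let $\tau\ge0$, and suppose that $q\ge0$ a.e.\ on $\{z>\tau\}$ and $q\le0$ a.e.\ on $\{z<-\tau\}$. Then $\|z\|_\infty\le\tau+C\|v\|_2$.
\end{Lemma}
\begin{proof}
Put $\bar z=S_0|v|\ge0$. Then $\mA(z-\bar z)=v-|v|-cz-q$, and the right-hand side is nonpositive where $z-\bar z>\tau$. Testing with $(z-\bar z-\tau)^+\in H_0^1(\Omega)$ gives $z\le\tau+\bar z$. The same argument applies to $-z$, and $\|\bar z\|_\infty\le C\|v\|_2$ by \textbf{(E1)}.
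\end{proof}

\section{Existence of classical Nash equilibria}

We first show that the potential of a small player is much larger on the player's own ball than its mass. The argument adapts the comparison of Green functions with capacitary potentials in \cite{LSW}.

\begin{Lemma}\label{LemCap}
Let {\rm\textbf{(A1)}} and {\rm\textbf{(A3)}} hold. Then $\|\rho_k\|_1\le C\eps_h\inf_{D_k}\psi_k$ for every $k$.
\end{Lemma}
\begin{proof}
We drop the index $k$ and center all balls at $x_k$. The function $\psi\ge0$ is a supersolution for $\mA^*$ in $\Omega$ and a solution outside $\bar\B_h$. Put $\mu=\max_{\partial\B_{2h}}\psi$. By \textbf{(E3)} and the weak maximum principle,
$$\psi\ge\mu/C\ \mbox{ in }\B_{2h},\qquad\psi\le\mu\ \mbox{ in }\Omega\setminus\B_{2h}.$$
Testing $\mA^*\psi=\rho$ with $\min\{\psi,\mu\}$, we obtain
$$\lambda\int_{\Omega\setminus\B_{2h}}|\nabla\psi|^2dx\le\mu\|\rho\|_1.$$
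Choose $\eta\in H_0^1(\B_{r_0})$ with $\eta=1$ on $\B_{2h}$ and $\|\nabla\eta\|_2^2\le C\eps_h$. Testing with $\eta$ gives
$$\|\rho\|_1\le C\|\nabla\psi\|_{L^2(\Omega\setminus\B_{2h})}\|\nabla\eta\|_2\le C\big(\mu\|\rho\|_1\eps_h\big)^{1/2}.$$
Hence $\|\rho\|_1\le C\eps_h\mu\le C\eps_h\inf_{D}\psi$.
\end{proof}

In particular $\psi_k>0$ on $D_k$, and we may define the averaged target
$$\widehat y_k=S_0^*(\rho_ky_k^d)/\psi_k\quad\mbox{on }D_k.$$
The next lemma localizes the adjoint states. All its errors are measured relative to $\psi_k$, which is what makes our results uniform in the control costs.

\begin{Lemma}\label{LemAdj}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold. Let $\be,\be'\in\bE$, $\bu\in\mU_{ad}(\be)$ and $\bu'\in\mU_{ad}(\be')$, with states $y,y'$ and adjoint states $\varphi_k,\varphi_k'$. Put $z=y-y'$ and $\delta=\max_k\|y_k^d-y_k^{d\,\prime}\|_\infty$. Then, for every $k$:
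\begin{itemize}
\item[{\rm(i)}] $\|\varphi_k\|_2\le C\|\rho_k\|_1$ and $\|\varphi_k-\varphi_k'\|_2\le C(\|z\|_\infty+\delta)\|\rho_k\|_1$;
\item[{\rm(ii)}] $|\varphi_k-\psi_k(y-\widehat y_k)|\le C(h^\gamma+\eps_h)\psi_k$ on $D_k$;
\item[{\rm(iii)}] $|\varphi_k-\varphi_k'-\psi_kz|\le\big(\osc_{D_k}z+C_1\eps_h\|z\|_\infty+C_1\delta\big)\psi_k$ on $D_k$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $c=f_y(\cdot,y)$, $c'=f_y(\cdot,y')$ and $\delta_k=y_k^d-y_k^{d\,\prime}$. By \eqref{StBd} and \textbf{(A2)}, we have $0\le c,c'\le C$ and $|c-c'|\le C\|z\|_\infty$. Assertion (i) follows from \textbf{(E1)} with $p=2$, applied to \eqref{Adj} and to
$$\varphi_k-\varphi_k'=S_c^*\big(\rho_k(z-\delta_k)-(c-c')\varphi_k'\big).$$

Two observations give the other assertions. First, let $\phi\in C(\bar\Omega)$ and fix $x\in D_k$. Since $|\rho_k(\phi-\phi(x))|\le\rho_k\osc_{D_k}\phi$ and $S_0^*$ preserves order,
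\begin{equation}\label{Avg}
|S_0^*(\rho_k\phi)(x)-\psi_k(x)\phi(x)|\le\psi_k(x)\osc_{D_k}\phi.
\end{equation}
Second, \textbf{(E1)} and Lemma~\ref{LemCap} show that, for $K\ge0$,
\begin{equation}\label{Far}
\|v\|_2\le K\|\rho_k\|_1\quad\Longrightarrow\quad|S_0^*v|\le CK\eps_h\psi_k\ \mbox{ on }D_k.
\end{equation}
Now (ii) follows from (i), \eqref{StBd}, \eqref{Avg}, \eqref{Far} and the identity
$$\varphi_k=S_0^*(\rho_ky)-\psi_k\widehat y_k-S_0^*(c\varphi_k)\quad\mbox{on }D_k.$$
In the same way, (iii) follows from
$$\varphi_k-\varphi_k'=S_0^*(\rho_kz)-S_0^*(\rho_k\delta_k)-S_0^*\big(c(\varphi_k-\varphi_k')+(c-c')\varphi_k'\big),$$
where $|S_0^*(\rho_k\delta_k)|\le\delta\psi_k$, and \eqref{Far} applies to the last term with $K=C(\|z\|_\infty+\delta)$.
\end{proof}

A small adjoint state is known to certify global optimality in semilinear control; see \cite{ADH}. For local players the required smallness follows from a bound on the gain.

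\begin{Theorem}\label{ThmEx}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold and let $\bu^*\in\bL$. Then a variational Nash equilibrium exists. There is $\kappa_0>0$ such that, if
\begin{equation}\label{CondEx}
\eps_hh^2\|w\|_\infty\le\kappa_0,
\end{equation}
every variational Nash equilibrium $\bu$ is classical, and
\begin{equation}\label{Growth}
J_k(v,u_{-k})\ge J_k(\bu)+\frac14\int_{D_k}\zeta_k(v-u_k)^2dx,\quad\forall v\in\mU_{ad}^k,\ \forall k.
\end{equation}
\end{Theorem}
\begin{proof}
The first assertion is also contained in \cite[Theorem~3.3]{QW}. By Theorem~\ref{ThmStd} and Lemma~\ref{LemAdj}(i), the right-hand side of \eqref{Proj} is a weak-to-strong continuous self-map of the convex, weakly compact set $\mU_{ad}(\be)$. It has a fixed point by Schauder's theorem.

Let $\bu\in\mU_{ad}(\be)$ be arbitrary, let $v\in L^2(D_k)$, and let $z$ be as in \eqref{Hess}. We claim that
$$\|z\|_4\le Ch\|B_kv\|_2.$$
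For $N=3$, the energy estimate and the Sobolev inequality give $\|z\|_6\le C\|B_kv\|_{6/5}$. For $N=2$, \textbf{(E1)} with $p=4/3$ gives $\|z\|_4\le C\|B_kv\|_1$. In both cases the claim follows from H\"older's inequality on $D_k$. By Lemmas~\ref{LemAdj}(i) and~\ref{LemCap},
\begin{align*}
\Big|\int_\Omega\varphi_kf_{yy}(x,y)z^2dx\Big|&\le C\|\varphi_k\|_2\|z\|_4^2\le Ch^2\|\rho_k\|_1\|B_kv\|_2^2\\
&\le C\eps_hh^2\int_{D_k}\psi_kB_k^2v^2dx\le C\eps_hh^2\|w\|_\infty\int_{D_k}\zeta_kv^2dx.
\end{align*}
For small $\kappa_0$, \eqref{Hess} therefore gives $\nabla^2_{u_ku_k}J_k(\bu)(v,v)\ge\frac12\int_{D_k}\zeta_kv^2dx$ at every admissible point. Taylor's formula and the first-order condition yield \eqref{Growth}.
\end{proof}

\section{Uniqueness and full stability}

\subsection{Uniqueness and uniform Lipschitz stability}

Convexity of each player's problem does not imply uniqueness of the equilibrium, which depends on the interaction between the players. Our main theorem controls this interaction even when it is strong. For two parameters $(\bu^*,\be)$ and $(\bu^{*\prime},\be')$, let $\delta$ be as in Lemma~\ref{LemAdj} and put
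$$b_k=\frac{|u_k^*-u_k^{*\prime}|}{\zeta_k}+|\alpha_k-\alpha_k'|+|\beta_k-\beta_k'|,\qquad b=|e_Y-e_Y'|+\sum_{k=1}^m|B_k|b_k.$$

\begin{Theorem}\label{ThmUniq}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold. There are $h_0,\kappa_1>0$ such that, if
\begin{equation}\label{CondUn}
h\le h_0\qquad\mbox{and}\qquad h^2\|w\|_\infty\le\kappa_1,
\end{equation}
then the following assertions hold.
\begin{itemize}
\item[{\rm(i)}] For every $(\bu^*,\be)\in\bL\times\bE$ there is exactly one variational Nash equilibrium. It is classical and satisfies \eqref{Growth}.
\item[{\rm(ii)}] The equilibria $\bu,\bu'$ and states $y,y'$ for any two such parameters satisfy
\begin{align}
\|y-y'\|_\infty&\le C(\delta+\|b\|_2),\label{LipY}\\
|u_k-u_k'|&\le b_k+C\,\frac{|B_k|\psi_k}{\zeta_k}\,(\delta+\|b\|_2)\quad\mbox{a.e.\ in }D_k.\label{LipU}
\end{align}
\end{itemize}
\end{Theorem}
\begin{proof}
Let $\bu,\bu'$ be any variational equilibria for the two parameters. Put $z=y-y'$, $Z=\|z\|_\infty$ and
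$$\tau=\max_k\osc_{D_k}z+C_1\eps_hZ+C_1\delta.$$
Then $\tau\le C(Z+\delta)$, and Lemma~\ref{LemAdj}(iii) gives
\begin{equation}\label{Sign}
\psi_k(z-\tau)\le\varphi_k-\varphi_k'\le\psi_k(z+\tau)\quad\mbox{on }D_k.
\end{equation}

\emph{Step 1: the reaction of the players has a sign.} Put $\widetilde u_k=\Pi_k((u_k^*-B_k\varphi_k')/\zeta_k)$, where $\Pi_k$ refers to the bounds $\alpha_k,\beta_k$. The projection onto an interval is nondecreasing, and it is $1$-Lipschitz in its argument and in each endpoint. By \eqref{Proj} there are measurable functions $\theta_k:D_k\to[0,1]$ with
\begin{equation}\label{Split}
u_k-\widetilde u_k=-\theta_k\frac{B_k(\varphi_k-\varphi_k')}{\zeta_k},\qquad|\widetilde u_k-u_k'|\le b_k.
\end{equation}
Hence \eqref{Diff} becomes
\begin{equation}\label{EqZ}
\mA z+\bar cz+q=v,\qquad q=\sum_{k=1}^m\theta_k\frac{B_k^2}{\zeta_k}(\varphi_k-\varphi_k'),\qquad|v|\le b.
\end{equation}
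By \eqref{Sign}, $q\ge0$ where $z>\tau$ and $q\le0$ where $z<-\tau$. Lemma~\ref{LemMax} yields
\begin{equation}\label{ZTau}
Z\le\tau+C\|b\|_2,
\end{equation}
however large the gain is.

\emph{Step 2: the oscillation of $z$ on each ball is small.} By \eqref{Sign} we have $|q|\le w(Z+\tau)$. Therefore \eqref{EqZ} gives
$$|\mA z|\le C(1+\|w\|_\infty)(Z+\delta)+b.$$
Let $s\in(0,1/2]$ and suppose that $R=h/s\le r_0$. Applying \textbf{(E2)} on $\B_R(x_k)$ with $r=h$, we obtain
$$\osc_{D_k}z\le C_2s^\gamma\Big[\Big(1+\frac{h^2(1+\|w\|_\infty)}{s^2}\Big)(Z+\delta)+\|b\|_2\Big],$$
with $C_2$ independent of $s$. Fix $s$ so that $C_2s^\gamma\le1/8$. Then choose $h_0\le1/4$ and $\kappa_1$ such that
$$h_0\le sr_0,\qquad h_0^2\le s^2/2,\qquad C_1\eps_{h_0}\le1/4,\qquad\kappa_1\le\min\{s^2/2,\kappa_0\}.$$
Under \eqref{CondUn} we get $\osc_{D_k}z\le\frac14(Z+\delta)+\frac18\|b\|_2$, and thus
$$\tau\le\tfrac12Z+C(\delta+\|b\|_2).$$

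\emph{Step 3: conclusion.} Inserting the last bound into \eqref{ZTau} proves \eqref{LipY}. Then \eqref{LipU} follows from \eqref{Sign} and \eqref{Split}. For equal parameters, \eqref{LipU} gives $\bu=\bu'$. Finally, \eqref{CondUn} implies \eqref{CondEx}, so the rest of (i) follows from Theorem~\ref{ThmEx}.
\end{proof}

\subsection{Full stability in a weighted space}

By Lemma~\ref{LemCap}, the inner product
$$\langle\bv,\bv'\rangle_\psi=\sum_{k=1}^m\int_{D_k}\frac{\zeta_k}{\psi_k}\,v_kv_k'\,dx$$
defines an equivalent norm $\|\cdot\|_\psi$ on $\bL$. The normal cone to $\mU_{ad}(\be)$ is described by pointwise sign conditions, so it is the same for this inner product. Dividing the $k$-th first-order condition by $\zeta_k$, we can write the equilibrium conditions as
\begin{equation}\label{PVI}
\bt\in F(\bu,\be)+N(\bu;\mU_{ad}(\be)),\qquad t_k=\frac{u_k^*}{\zeta_k},\quad F_k(\bu,\be)=u_k+\frac{B_k\varphi_k}{\zeta_k}.
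\end{equation}
We equip $\bE$ with the metric
$$d(\be,\be')=\|e_Y-e_Y'\|_2+\max_k\|y_k^d-y_k^{d\,\prime}\|_\infty+\|\alpha-\alpha'\|_\psi+\|\beta-\beta'\|_\psi,$$
where $\alpha=(\alpha_k)_k$ and $\beta=(\beta_k)_k$.

Following \cite{MN}, a solution of \eqref{PVI} is \emph{Lipschitzian fully stable} if the solution map has a single-valued localization $\vartheta$ around it such that, for some $\kappa,\ell>0$,
\begin{equation}\label{FullSt}
\big\|(\bt-\bt')-2\kappa\big(\vartheta(\bt,\be)-\vartheta(\bt',\be')\big)\big\|_\psi\le\|\bt-\bt'\|_\psi+\ell\,d(\be,\be').
\end{equation}

\begin{Theorem}\label{ThmFull}
Let {\rm\textbf{(A1)}--\textbf{(A3)}} hold. There is $\kappa_2>0$ such that, if
\begin{equation}\label{CondFu}
h\le h_0\qquad\mbox{and}\qquad(h^\gamma+\eps_h)\|w\|_\infty\le\kappa_2,
\end{equation}
then the solution map $\vartheta$ of \eqref{PVI} is single-valued and satisfies \eqref{FullSt} on all of $\bL\times\bE$, with $\kappa=1/2$ and $\ell=C(1+\|w\|_\infty)$.
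\end{Theorem}
\begin{proof}
We take $\kappa_2\le\kappa_1$, so that Theorem~\ref{ThmUniq} applies. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Big\|\sum_k|B_kv_k|\Big\|_2\le\|w\|_\infty^{1/2}\|\bv\|_\psi,\quad\forall\bv\in\bL.
\end{equation}
Fix $\be$ and let $\bu,\bu'\in\mU_{ad}(\be)$. Put $\bv=\bu-\bu'$, $U=\sum_kB_kv_k$ and $z=y-y'$. By \eqref{Diff}, \textbf{(E1)} and \textbf{(E2)},
$$\int_\Omega Uz\,dx\ge0,\qquad\|z\|_\infty\le C\|U\|_2,\qquad\osc_{D_k}z\le Ch^\gamma\|U\|_2.$$
Lemma~\ref{LemAdj}(iii) with $\delta=0$ and \eqref{CS} now yield
\begin{align*}
\langle F(\bu,\be)-F(\bu',\be),\bv\rangle_\psi&=\|\bv\|_\psi^2+\sum_k\int_{D_k}B_kv_k\frac{\varphi_k-\varphi_k'}{\psi_k}\,dx\\
&\ge\|\bv\|_\psi^2+\int_\Omega Uz\,dx-C(h^\gamma+\eps_h)\|U\|_2\Big\|\sum_k|B_kv_k|\Big\|_1\\
&\ge\big(1-C(h^\gamma+\eps_h)\|w\|_\infty\big)\|\bv\|_\psi^2\ \ge\ \tfrac12\|\bv\|_\psi^2,
\end{align*}
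if $\kappa_2$ is small. Since the normal cone map is monotone, the difference $\bv=\vartheta(\bt,\be)-\vartheta(\bt',\be)$ satisfies $\langle\bt-\bt',\bv\rangle_\psi\ge\frac12\|\bv\|_\psi^2$. This is equivalent to
$$\|(\bt-\bt')-\bv\|_\psi\le\|\bt-\bt'\|_\psi.$$

It remains to vary $\be$ with the tilt fixed. In this case \eqref{CS} gives $\delta+\|b\|_2\le(1+\|w\|_\infty^{1/2})\,d(\be,\be')$. Taking norms in \eqref{LipU}, we obtain
\begin{align*}
\|\vartheta(\bt',\be)-\vartheta(\bt',\be')\|_\psi&\le d(\be,\be')+C\|w\|_1^{1/2}(\delta+\|b\|_2)\\
&\le C(1+\|w\|_\infty)\,d(\be,\be').
\end{align*}
The triangle inequality completes the proof.
\end{proof}

\subsection{Sharpness of the assumptions}

The first example shows that \eqref{CondUn} is optimal up to the value of $\kappa_1$, even for two players and a linear equation.

\begin{Example}\label{ExSharp}
Let $N\in\{2,3\}$, $\Omega=\B_1(0)$, $\mA=-\Delta$ and $f=0$. \emph{For every $h\le1/4$ there is a two-player game satisfying {\rm\textbf{(A1)}--\textbf{(A4)}} with $r_0=M=1$ and $h^2\|w\|_\infty\le C$ that has at least three classical Nash equilibria.}

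Put $r=h/4$, $p=(2r,0,\ldots,0)$ and $E=\B_r(p)$. Let $D_1=D_2=\B_h(0)$ and
$$B_1=\rho_2=\chi_E,\qquad B_2=\rho_1=\chi_{-E}.$$
Take the bounds $\pm1$, and let the targets, the tilts and $e_Y$ vanish. The control $\bar\bu=(\chi_E,-\chi_{-E})$ has a state $y$ that is odd in the first coordinate. Thus $y$ solves $-\Delta y=\chi_E$ with zero boundary values on the half ball containing $E$. Comparing with the solution of the same problem on $\B_{2r}(p)$ and scaling, we find $c_0=c_0(N)>0$ with $y\ge c_0h^2$ on $E$, and so $y\le-c_0h^2$ on $-E$. Consequently,
$$\varphi_1\le-c_0h^2\psi_1,\qquad\varphi_2\ge c_0h^2\psi_2.$$
Choose the constant costs $\zeta_1=\zeta_2=c_0h^2\inf_E\psi_1=c_0h^2\inf_{-E}\psi_2$. Then $\bar\bu$ satisfies \eqref{Proj}, and so do $-\bar\bu$ and $0$. These equilibria are classical because the problems of the players are convex. Finally, $\psi_1$ is positive and harmonic in $\B_{2r}(p)$. By Harnack's inequality $\sup_E\psi_1\le C\inf_E\psi_1$, and hence $h^2\|w\|_\infty\le C/c_0$.
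\end{Example}

In dimension one, points have positive capacity. A small player then still feels the nonlinearity at a distance, and Theorem~\ref{ThmUniq} fails.

\begin{Example}\label{ExOneD}
Consider the game of Example~\ref{ExCube} with $N=1$, $\Omega=(0,1)$, $\omega=(\frac14,\frac34)$, $y_d=1$, bounds $\pm1$, $h=1/(4n)$ for an integer $n$, and $\nu=h/64$. \emph{There is a smooth nondecreasing $f$ such that, for all large $n$, we have $\|w\|_\infty\le16$ and the game has at least two classical Nash equilibria.}

Write $\varrho(x)=\dist(x,\Gamma)$. The Green function of $-d^2/dx^2$ is at most $\min\{\varrho(x),\frac14\}$, and it is at least $\frac1{16}$ on $\omega\times\omega$. This gives the bound on $w$. Let $\theta$ be smooth and odd, with $0\le\theta'\le1$, $\theta(t)=t$ on $[-1,1]$, and $\theta'=0$ outside $[-2,2]$. For a large constant $\Lambda$, put
$$y_0=\Lambda^{-5/4},\qquad f(y)=\Lambda y_0\,\theta(y/y_0).$$

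If $0\le u_k\le\Lambda^{-1/4}$ for all $k$, then the state solves the linear equation with $f(y)=\Lambda y$ and satisfies $0\le y\le y_0$. The Green function of $-d^2/dx^2+\Lambda$ is at most $1/(2\sqrt\Lambda)$. Hence $0\le-\varphi_k/\nu\le32\Lambda^{-1/2}\le\Lambda^{-1/4}$. By Schauder's theorem, \eqref{Proj} has a solution with $0\le u_k\le\Lambda^{-1/4}$.

Now let $u_k=\chi_{\Omega_k}$ for all $k$. We have $S_0\chi_\omega\ge\varrho/8$, $S_01\le\varrho/2$ and $|f|\le2\Lambda^{-1/4}$, so the state satisfies $\varrho/16\le y\le1/8$. Thus $c=f'(y)\le\Lambda$ vanishes where $\varrho\ge32y_0$. Since $S_c\chi_{\Omega_k}\le h\varrho$, we obtain on $\omega$
$$S_c\chi_{\Omega_k}=S_0\chi_{\Omega_k}-S_0(cS_c\chi_{\Omega_k})\ge\frac h{16}-512\Lambda y_0^2h\ge\frac h{32}.$$
Therefore $-\varphi_k/\nu\ge1$ on $\Omega_k$, and \eqref{Proj} holds. This is a second equilibrium.

All these conditions on $\Lambda$ are independent of $h$. With $\Lambda$ fixed, in \eqref{Hess} we have $\|\varphi_k\|_\infty\le Ch$ and $\|z\|_\infty^2\le h\|v\|_2^2$ at every admissible point. The second derivative is thus at least $(h/64-Ch^2)\|v\|_2^2$, and both equilibria are classical for small $h$.
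\end{Example}

\section{The continuum limit}

\subsection{General case}

From now on no condition is imposed on the gain. Lemma~\ref{LemAdj}(ii) suggests replacing $\varphi_k$ in \eqref{Proj} by $\psi_k(y-\widehat y_k)$. This turns the total control into the pointwise feedback law
\begin{equation}\label{Feed}
g(x,t)=\sum_{k:\,x\in D_k}B_k(x)\,\Pi_k\Big(\frac{u_k^*(x)-B_k(x)\psi_k(x)\big(t-\widehat y_k(x)\big)}{\zeta_k(x)}\Big).
\end{equation}
Each summand is continuous and nonincreasing in $t$, whatever the sign of $B_k$. Moreover $|g|\le M$, and $g$ does not depend on $f$ or $e_Y$.

\begin{Theorem}\label{ThmLoc}
Let {\rm\textbf{(A1)}--\textbf{(A4)}} hold and let $\bu^*\in\bL$. The equation
\begin{equation}\label{LocEq}
\mA Y+f(x,Y)=g(x,Y)+e_Y
\end{equation}
has a unique solution $Y\in H_0^1(\Omega)\cap C(\bar\Omega)$, and the state $y$ of every variational Nash equilibrium satisfies
$$\|y-Y\|_\infty\le C(h^\gamma+\eps_h).$$
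\end{Theorem}
\begin{proof}
Since $g$ is bounded, the map $Y\mapsto G(g(\cdot,Y)+e_Y)$ is continuous on $C(\bar\Omega)$ with relatively compact range, so it has a fixed point. Uniqueness follows from \eqref{Diff} and Lemma~\ref{LemMax} with $\tau=0$.

Let $\bu$ be a variational equilibrium, let $U=\sum_kB_ku_k$, and let $\tau=C(h^\gamma+\eps_h)$ be the factor in Lemma~\ref{LemAdj}(ii). That lemma, \eqref{Proj} and the monotonicity of each summand of \eqref{Feed} give
$$g(x,y+\tau)\le U\le g(x,y-\tau)\quad\mbox{a.e.}$$
The difference $z=y-Y$ solves $\mA z+\bar cz+q=0$ with $q=g(\cdot,Y)-U$. Where $z>\tau$, we have $U\le g(\cdot,y-\tau)\le g(\cdot,Y)$, so $q\ge0$. Likewise $q\le0$ where $z<-\tau$. Lemma~\ref{LemMax} gives $\|z\|_\infty\le\tau$.
\end{proof}

Thus, even when there are several equilibria, their states differ by at most $C(h^\gamma+\eps_h)$. The next theorem shows that the local monotone structure survives in the limit for arbitrary shapes, positions, costs and targets of the players.

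\begin{Theorem}\label{ThmComp}
Consider a sequence of games satisfying {\rm\textbf{(A1)}--\textbf{(A4)}} with the same $\Omega$, $\mA$, $f$, $r_0$, $M$ and $e_Y$, and with radii $h_n\to0$. Let $g_n$ be given by \eqref{Feed}, and put $j_n(x,t)=-\int_0^tg_n(x,s)ds$.
\begin{itemize}
\item[{\rm(i)}] There is a Carath\'eodory function $j$, convex and $M$-Lipschitz in $t$, such that along a subsequence $j_n(\cdot,t)\to j(\cdot,t)$ weakly$^*$ in $L^\infty(\Omega)$ for every $t\in\R$.
\item[{\rm(ii)}] Along any such subsequence, the states $y_n$ of arbitrary variational Nash equilibria converge uniformly to the unique $y\in H_0^1(\Omega)\cap C(\bar\Omega)$ that satisfies, for some $U\in L^\infty(\Omega)$,
\begin{equation}\label{LimEq}
\mA y+f(x,y)=U+e_Y,\qquad-U(x)\in\partial_tj(x,y(x))\ \mbox{ a.e.}
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
(i) The functions $j_n$ are convex and $M$-Lipschitz in $t$ and vanish at $t=0$. A diagonal argument gives weak$^*$ limits for all rational $t$. The countably many inequalities that express convexity and the Lipschitz bound at rational points pass to the limit almost everywhere. Extension by continuity defines $j$, and the Lipschitz bound extends the convergence to all $t$.

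(ii) Since $\partial_tj$ is monotone, \eqref{LimEq} has at most one solution by Lemma~\ref{LemMax}. Let $Y_n$ solve \eqref{LocEq} for the $n$-th game, and put $U_n=g_n(\cdot,Y_n)$. Every subsequence has a further subsequence along which $U_n\to U$ weakly$^*$, and then $Y_n\to y:=G(U+e_Y)$ uniformly. By convexity,
$$j_n(x,t)\ge j_n(x,Y_n)-U_n(t-Y_n)\quad\mbox{a.e., for every }t.$$
We have $|j_n(\cdot,Y_n)-j_n(\cdot,y)|\le M\|Y_n-y\|_\infty$. Approximating $y$ uniformly by simple functions shows that $j_n(\cdot,y)\to j(\cdot,y)$ weakly$^*$. Therefore $j(x,t)\ge j(x,y)-U(t-y)$ almost everywhere for all rational $t$, which is \eqref{LimEq}. By uniqueness, $Y_n\to y$ along the whole subsequence in (ii). Finally, $\|y_n-Y_n\|_\infty\to0$ by Theorem~\ref{ThmLoc}.
\end{proof}

\subsection{Case of a partition into cubes}

For the game of Example~\ref{ExCube} everything can be computed. Put $s_h=h^N/\eps_h$, and define $V$ on $Q$ as follows:
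$$\begin{aligned}
N&=3:&s_h&=h^2,&V(\xi)&=\int_Q\frac{d\eta}{4\pi|\xi-\eta|};\\
N&=2:&s_h&=h^2|\log h|,&V(\xi)&=\frac1{2\pi}.
\end{aligned}$$
We extend $V$ periodically to $\R^N$ and put $\bar V=\int_QV\,d\xi$. For $\sigma\in[0,\infty)$ and for $\sigma=\infty$, let
$$g_\sigma(t)=\int_Q\Pi_{[\alpha,\beta]}\big(-\sigma V(\xi)t\big)d\xi,\qquad
g_\infty(t)=\begin{cases}\beta,&t<0,\\ [\alpha,\beta],&t=0,\\ \alpha,&t>0,\end{cases}$$
where $\Pi_{[\alpha,\beta]}$ is the projection onto $[\alpha,\beta]$.

\begin{Theorem}\label{ThmCube}
Let {\rm\textbf{(A1)}} and {\rm\textbf{(A2)}} hold, and consider the game of Example~\ref{ExCube}. There is a constant $C$, independent of $h$ and $\nu$, such that the following assertions hold.
\begin{itemize}
\item[{\rm(i)}] Let $h$ be small. If $\nu\ge Ch^{N+2}$, a classical Nash equilibrium exists. If $\nu\ge Ch^2s_h$, the conclusions of Theorem~\ref{ThmUniq} hold; in particular, the equilibrium is unique.
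\item[{\rm(ii)}] Let $h\to0$ and $s_h/\nu_h\to\sigma\in[0,\infty]$. Then the states of arbitrary variational Nash equilibria converge uniformly to the unique solution $y_\sigma\in H_0^1(\Omega)\cap C(\bar\Omega)$ of
\begin{equation}\label{Hom}
-\Delta y+f(x,y)\in\chi_\omega\,g_\sigma(y-y_d).
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
For small $h$, \textbf{(A3)} and \textbf{(A4)} hold with $r_0=\dist(\omega,\Gamma)$ and $M=\max\{|\alpha|,\beta,\|y_d\|_\infty\}$. The difference between $\psi_k$ and the Newtonian (for $N=2$, logarithmic) potential of $\chi_{\Omega_k}$ is harmonic in $\Omega$. It is $O(h^N)$ on $\Gamma$, and hence in $\Omega$. Scaling the potential gives, uniformly in $k$ and $x\in\Omega_k$,
\begin{equation}\label{PsiAs}
\psi_k(x)=s_h\big(V(x/h)+O(\eps_h)\big).
\end{equation}
Thus $\|w\|_\infty\le Cs_h/\nu$, and (i) follows from Theorems~\ref{ThmEx} and~\ref{ThmUniq}.

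To prove (ii), we compute the function $j$ of Theorem~\ref{ThmComp}. For $\sigma<\infty$ put $p(\xi,t)=\Pi_{[\alpha,\beta]}(-\sigma V(\xi)t)$. For $\sigma=\infty$ and $t\ne0$ put $p(\xi,t)=g_\infty(t)$. Let $g^h$ and $j^h$ be the feedback law \eqref{Feed} of the game and its negative primitive. They vanish outside $\omega$, and each $x\in\omega$ lies in $\omega_h$ for small $h$. By \eqref{Avg}, $|\widehat y_k-y_d|\le\osc_{D_k}y_d$ on $D_k$. Since $V$ is bounded and bounded away from zero, \eqref{PsiAs} gives
$$g^h(x,s)-p\big(x/h,s-y_d(x)\big)\to0\quad\mbox{for }x\in\omega,\ s\ne y_d(x).$$
Fix $t$ and put $P(x,\xi)=-\int_0^tp(\xi,s-y_d(x))ds$. By dominated convergence, $j^h(x,t)-\chi_\omega(x)P(x,x/h)\to0$ in $L^1(\Omega)$. The function $P$ is bounded, periodic in $\xi$, and continuous in $x$ uniformly in $\xi$. So $P(x,x/h)$ converges weakly$^*$ to $\int_QP(x,\xi)d\xi$, and
$$j(x,t)=-\chi_\omega(x)\int_0^t\int_Qp\big(\xi,s-y_d(x)\big)d\xi\,ds.$$
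Hence $-\partial_tj(x,t)=\chi_\omega(x)g_\sigma(t-y_d(x))$, and Theorem~\ref{ThmComp}(ii) gives the assertion.
\end{proof}

For $\sigma=0$, \eqref{Hom} is the uncontrolled equation. For $\sigma=\infty$, it is a two-phase obstacle problem. For $0<\sigma<\infty$, as long as the bounds are not reached, it reads
$$-\Delta y+f(x,y)+\sigma\bar V\chi_\omega\,(y-y_d)=0.$$
In three dimensions the coefficient $\bar V$ is the Newtonian self-interaction of the cube. We can now compare the equilibria with cooperative behavior.

\begin{Corollary}\label{CorEff}
In the setting of Theorem~\ref{ThmCube}{\rm(ii)}, suppose that $\nu_h\to0$ and that $y_d=G(\chi_\omega\bar u)$, where $\alpha\le\bar u\le\beta$ and $\bar u\ne0$ in $L^2(\omega)$. Then the minimum of $\sum_kJ_k$ over all admissible controls tends to zero. The value of $\sum_kJ_k$ at the equilibria tends to zero if $\sigma=\infty$, and to a positive number if $\sigma<\infty$.
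\end{Corollary}
\begin{proof}
The controls $u_k=\chi_{\Omega_k}\bar u$ are admissible and their states tend to $y_d$, which proves the first assertion. At an equilibrium $u_k$ vanishes outside $\Omega_k$, so the total control cost is $O(\nu_h)$. Hence $\sum_kJ_k\to\frac12\int_\omega(y_\sigma-y_d)^2dx$. If $\sigma=\infty$, then $y_d$ solves \eqref{Hom}, and so $y_\infty=y_d$. If $\sigma<\infty$ and $y_\sigma=y_d$ on $\omega$, then $g_\sigma(0)=0$ implies $\bar u=-\Delta y_d+f(x,y_d)=0$ on $\omega$, which is excluded.
\end{proof}

Thus, for such targets, the equilibrium is unique, classical and asymptotically optimal for the group in the whole range $h^2s_h\ll\nu\ll s_h$. In this range the gain tends to infinity.

If $s_h/\nu$ stays bounded, Theorem~\ref{ThmFull} applies for small $h$. Our last example shows that the weight in that theorem cannot be dropped.

\begin{Example}\label{ExUnw}
In Example~\ref{ExCube}, take $N=3$, $f=0$, $y_d=0$ and $\nu=h^2/\sigma$ with $\sigma>0$ fixed. For small $h$ the unique equilibrium is $\bu=0$. The criterion of \cite[Theorem~4.12]{QW} for full stability in the unweighted space requires the form
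$$\mathcal Q_h(v)=\nu\|v\|_2^2+\sum_k\int_{\Omega_k}v\,S_0(\chi_{\Omega_k}S_0v)\,dx$$
to be positive for all nonzero $v\in L^2(\omega_h)$. Put $W=V-\bar V$, which is nonzero because $-\Delta V=1$ in the interior of $Q$. Let $a=\int_QW^2d\xi$ and
$$v_h(x)=\chi_{\omega_h}(x)\Big(1-\frac{2\bar V}{a}W(x/h)\Big).$$
Then $v_h\to\chi_\omega$ weakly, so $S_0v_h\to z:=S_0\chi_\omega>0$ uniformly. By \eqref{Avg}, \eqref{PsiAs} and periodic averaging,
$$\frac{\mathcal Q_h(v_h)}{\nu}\to|\omega|\Big(1+\frac{4\bar V^2}{a}\Big)-\sigma\bar V\int_\omega z\,dx.$$
For large $\sigma$ the limit is negative, and the criterion fails for all small $h$.
\end{Example}

\section{Concluding remarks}

For box-constrained tracking games with small interior players in two and three dimensions, existence of a classical equilibrium, uniqueness and global Lipschitz stability all follow from the smallness of $h^2\|w\|_\infty$. This condition can be checked from the coefficients without knowing an equilibrium. Under the stronger condition \eqref{CondFu} the equilibrium is fully stable in a weighted space. Regardless of the gain, the coupled system of one state equation and $m$ adjoint equations reduces, as $h\to0$, to a single local monotone equation.

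Several questions remain. Example~\ref{ExSharp} shows that the threshold for uniqueness is sharp among all local games, but we do not know whether it is sharp for the partition into cubes. We do not know whether classical equilibria can fail to exist for small players when \eqref{CondEx} is violated, or whether Theorem~\ref{ThmFull} holds under \eqref{CondUn} alone. Players whose regions touch the boundary are not covered, since Lemma~\ref{LemCap} does not hold for them in its present form.

\end{document}
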